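\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,times}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathtt{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vnu}{\bm{\nu}}
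\newcommand{\W}{\mathbf{W}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mS}{\bm{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\title{Conditional Gaussian Nonlinear Systems Are Universal for Filtering, Smoothing, and Sampling of Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
A conditional Gaussian nonlinear system (CGNS) has closed formulae for filtering, smoothing, and posterior sampling, because its hidden variables enter linearly. Such systems are widely used as surrogates for dynamics that lack this structure. This paper shows that, once a nonlinear decoder of the hidden state is allowed, the structure imposes no limit on the attainable accuracy. We consider any partially observed stationary process with finite variance, continuous observed paths, and c\`adl\`ag hidden paths. We construct an autonomous, finite-dimensional CGNS whose decoded posteriors, computed from the true observations, approximate the true ones in mean-square Wasserstein distance. After a burn-in period, the bound is uniform in the assimilation time and in the smoothing lag. It also covers joint laws and forecasts over any prescribed finite window. The model is dissipative, has an energy-conserving quadratic nonlinearity, and has a unique equilibrium, which approximates the true statistics. If the observed variables have nondegenerate additive noise and a square-integrable stationary drift, the same model has an arbitrarily small relative entropy rate. No Markov property, ergodicity, or filter stability is assumed. The construction uses correlated noise to make Gaussian hidden variables carry the future innovations. The result is qualitative and gives no bound on the hidden dimension.
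\end{abstract}

\section{Introduction}\label{sec:1}

Turbulent systems in geophysics and engineering are seldom observed in full. Data assimilation (DA) infers the missing variables from the observed ones. The filter estimates the present state, the smoother revises past states in the light of later data, and posterior sampling produces trajectories with the right temporal dependence. For a general nonlinear system, each of these is an infinite-dimensional problem.

Conditional Gaussian nonlinear systems (CGNSs) are an important exception \cite{LS,CM}. Their coefficients may depend nonlinearly on the observed variables, while the hidden variables enter linearly, so all posteriors given the observed path are Gaussian. Andreou and Chen \cite{AC} derive the filter and smoother by time discretization, and obtain forward and backward sampling formulae in the presence of correlated noise. They stress that it takes backward samples, rather than posterior means, to recover the distribution and the autocorrelation of the hidden signal.

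These conclusions presuppose that the truth is a CGNS. In many applications it is not, and a CGNS is fitted as a surrogate \cite{CLL}. Physics-constrained models do this with a few hidden variables and energy-conserving quadratic interactions \cite{MH,CM}. Recent learning methods use a larger hidden state, which a nonlinear decoder maps to the physical variables \cite{CGKN,NCGM}. Both practices raise the same question. Which partially observed systems can a CGNS represent, in the sense that its closed formulae return the correct posteriors when they are given real data?

Approximation theorems for causal input--output maps \cite{BC,GO,BB} do not settle this. Once a CGNS and a decoder are chosen, Bayes' rule fixes the filter, the smoother at every lag, the law of the sampled paths, and the forecast. None of them can be fitted separately. Moreover, later observations can only shift and contract a Gaussian law, whereas the true smoother may respond to them in any nonlinear way. Finally, the model has an equilibrium of its own, and accurate short forecasts do not guarantee that it is close to the true one.

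This paper proves that all of these requirements can be met by one model. The truth may be any stationary process with finite variance, continuous observed paths, and c\`adl\`ag hidden paths. The models belong to an explicit hierarchy of physics-constrained CGNSs whose hidden equations do not depend on the truth. The error is averaged over the data. After a burn-in period, it is small uniformly in time and in the smoothing lag, for joint laws and forecasts over a finite window that is fixed in advance.

The main idea is to store the \emph{future} innovations in the hidden state. The innovations of a nonlinear diffusion are Gaussian, and the observations reveal them linearly. With the correlated noise allowed in \cite{AC}, an ordinary Ornstein--Uhlenbeck (OU) process can hold a coarse record of them. A decoder can then rebuild the observed path on both sides of the present and draw the physical variables given that path. The part of the path that has not yet been observed is averaged out by the Gaussian posterior, so one decoder serves every lag.

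Section \ref{sec:2} introduces the hierarchy, reviews earlier work, and gives the posterior formulae. Section \ref{sec:3} states the universality theorem and discusses its consequences and limits. Section \ref{sec:4} concludes. The longer proofs are in the Appendix.

\section{A Hierarchy of Conditional Gaussian Nonlinear Systems}\label{sec:2}

\subsection{Basic Concepts}\label{sec:2.1}

The true system is a pair $(\x(t),\y(t))$, $t\in\R$, in which only $\x$ is observed. We assume the following.
\begin{enumerate}[label=\textbf{(\arabic*)}]
\item The pair is strictly stationary. The paths of $\x$ are continuous in $\R^k$, and those of $\y$ are c\`adl\`ag in a separable real Hilbert space $\mathbb{H}$.
\item $\E|\x(0)|^2+\E|\y(0)|^2<\infty$.
\end{enumerate}
A further condition is used only for the statement about relative entropy.
\begin{enumerate}[label=\textbf{(\arabic*)},start=3]
\item In some filtration to which $\x$ is adapted, $\rd\x=\vh\,\rd t+\mS\,\rd\W$. Here $\W$ is a Wiener process, $\mS$ is a constant invertible matrix, $\vh$ is progressive, $(\x,\vh)$ is stationary, and $\E|\vh(0)|^2<\infty$.
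\end{enumerate}
Conditions \textbf{(1)}--\textbf{(2)} hold for a deterministic chaotic flow under any compactly supported invariant measure. They also hold for stationary finite-variance solutions of equations with multiplicative noise, such as the triad model in \cite{AC}. The hidden variable may be a Markov jump process or the solution of a stochastic partial differential equation.

\subsection{The Models}\label{sec:2.2}

An autonomous CGNS with additive noise and hidden state $\z$ has the form
\[
\rd\x=\big[\bm\Lambda^\x(\x)\z+\mathbf f^\x(\x)\big]\rd t+\mS^\x\rd\W,\qquad
\rd\z=\big[\bm\Lambda^\z(\x)\z+\mathbf f^\z(\x)\big]\rd t+\mS^\z\rd\W .
\]
At level $N\ge1$ of our hierarchy, the hidden state has three blocks, $\z=(\vr,\vv,\vu)$.

The first block records the past of $\x$. For $\alpha=(a,j,\varsigma)\in\{1,\dots,N\}\times\{1,\dots,k\}\times\{\pm1\}$, consider the damped rotation
\begin{equation}\label{eq:rho}
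\dot\rho_\alpha=(-a+\mathrm i\varsigma x_j)\rho_\alpha+a .
\end{equation}
It preserves the closed unit disc. The monomials $r_\vn=\prod_\alpha\rho_\alpha^{n_\alpha}$ with $1\le|\vn|\le N$ satisfy the closed system
\begin{equation}\label{eq:r}
\dot r_\vn=\sum_{\alpha=(a,j,\varsigma)}n_\alpha\big[(-a+\mathrm i\varsigma x_j)\,r_\vn+a\,r_{\vn-\mathbf e_\alpha}\big],\qquad r_{\mathbf 0}:=1 .
\end{equation}
The vector $\vr$ collects the real and imaginary parts of the unknowns in \eqref{eq:r}.

For the other two blocks, let $\mA_N$ be the $N\times N$ matrix with $-1/2$ on the diagonal, $-1$ below it, and $0$ above it. Let $\mathbf 1_N$ be the column of ones, so that $\mA_N+\mA_N^\tr+\mathbf 1_N\mathbf 1_N^\tr=\mathbf 0$. Put
\[
\eta=1/N,\qquad \mA=\mI_k\otimes\big(\mA_N-\tfrac12\eta^2\mI_N\big),\qquad \mB=\mI_k\otimes\mathbf 1_N .
\]
Then
\begin{equation}\label{eq:lossless}
\mA+\mA^\tr+\mB\mB^\tr+\eta^2\mI=\mathbf 0 .
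\end{equation}
The model $\mathcal M(N,\mS,\vc,\mC)$ consists of \eqref{eq:r} together with
\begin{align}
\rd\x&=\big(-\x+\vc+\mC\vr-\mS\mB^\tr\vv\big)\rd t+\mS\,\rd\W_1,\label{eq:x}\\
\rd\vv&=\mA\vv\,\rd t+\mB\,\rd\W_1+\eta\,\rd\W_2,\label{eq:v}\\
\rd\vu&=(\mI_2\otimes\mA_N)\vu\,\rd t+(\mI_2\otimes\mathbf 1_N)\,\rd\W_3 .\label{eq:u}
\end{align}
The Wiener processes $\W_1,\W_2,\W_3$ are independent and have dimensions $k$, $kN$, and $2$. The parameters are a vector $\vc$, a matrix $\mC$, and an invertible matrix $\mS$. They appear only in the observed equation. The model is a CGNS, and a \emph{decoder} is a map $\psi$ from its hidden state space to $\mathbb H$.

\subsection{Relation to Earlier Work}\label{sec:2.3}

Bilinear systems approximate causal maps on finite intervals, by theorems of Fliess and Sussmann; see \cite{Su}. Infinite-horizon results for causal maps were obtained by Boyd and Chua \cite{BC}, and for state-affine systems with random inputs by Grigoryeva and Ortega \cite{GrO} and Gonon and Ortega \cite{GO}. The block $\vr$ and our use of the Stone--Weierstrass theorem follow this line of work. Galtier et al.\ \cite{GMWJ} fit a noisy reservoir in closed loop by minimizing relative entropy. Berndt et al.\ \cite{Be} prove that linear controlled equations are universal generators of time series on a finite horizon.

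For filters, Lo \cite{Lo} proves finite-horizon approximation by recurrent networks. Bishop and Bonilla \cite{BB} obtain time-uniform bounds when the true filter has a finite-dimensional recursion that contracts on average. Horvath et al.\ \cite{HKLY} approximate the filter \emph{of} a conditionally Gaussian system by a transformer. These results produce estimators. Our aim is a stochastic model whose exact posteriors and whose equilibrium are all accurate. We know of no earlier theorem of this kind for CGNSs.

The block $\vv$ is an all-pass system. Expressing its state through future outputs is a device from linear stochastic realization theory \cite{LP}, which we apply to the innovations of a nonlinear model. The Laguerre coordinates in $\vv$ and $\vu$ go back to Wiener \cite{Wi}. The proofs also use the mimicking theorem of Brunick and Shreve \cite{BS}, asymptotic coupling \cite{HMS}, and a marker argument in the spirit of Rokhlin's lemma.

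\subsection{Physics Constraints and Analytic Posterior Distributions}\label{sec:2.4}

The following two results hold for all parameter values. They are proved in Appendix \ref{app:B}.

\begin{thm}[\textbf{Energy Conservation and Unique Equilibrium}]\label{thm:structure}
After a diagonal rescaling of the hidden variables, the drift of $\mathbf w=(\x,\z)$ is $\mathbf L\mathbf w+\mathcal B(\mathbf w,\mathbf w)+\mathbf f$. Here $\mathbf L+\mathbf L^\tr$ is negative-definite, $\mathcal B$ is bilinear with $\mathbf w\cdot\mathcal B(\mathbf w,\mathbf w)=0$, and $\mathbf f$ is constant. The model has exactly one invariant probability measure.
\end{thm}

For DA, the model is always initialized with $\vr(0)=\mathbf 0$ and with $(\vv(0),\vu(0))$ standard Gaussian and independent of $\x(0)$. The innovation $\vnu$ is defined by $\vnu(0)=\mathbf 0$ and
\begin{equation}\label{eq:innov}
\rd\x=(-\x+\vc+\mC\vr)\,\rd t+\mS\,\rd\vnu .
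\end{equation}

\begin{thm}[\textbf{Posterior Sampling Formula}]\label{thm:posterior}
A sample of the model's whole trajectory, conditioned on $\x|_{[0,t]}$, is obtained as follows.
\begin{enumerate}[label=(\roman*)]
\item Compute $\vr$ and $\vnu$ on $[0,t]$ from the data, by \eqref{eq:r} and \eqref{eq:innov}.
\item Extend $\vnu$ beyond $t$ by independent Wiener increments, and extend $(\x,\vr)$ by the same equations.
\item Independently draw a stationary solution $\vu$ of \eqref{eq:u} and a Wiener process $\vnu'$, and set
\begin{equation}\label{eq:future}
\vv(s)=-\int_s^\infty e^{\mA^\tr(q-s)}\big(\mB\,\rd\vnu(q)+\eta\,\rd\vnu'(q)\big).
\end{equation}
\end{enumerate}
In particular, for $s\le t$ the posterior of $\vv(s)$ is Gaussian with mean and covariance
\begin{equation}\label{eq:smoother}
-\int_s^te^{\mA^\tr(q-s)}\mB\,\rd\vnu(q)\qquad\text{and}\qquad \mI-\int_0^{t-s}e^{\mA^\tr q}\mB\mB^\tr e^{\mA q}\,\rd q .
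\end{equation}
\end{thm}

Integration by parts defines these formulae for every continuous data path, so they can be applied to the true observations. We always use this version of the posterior. The block $\vr$ has no noise and is known given the data. If it is regarded as a nonanticipative coefficient, then \eqref{eq:smoother} solves the smoother equations of \cite{AC}, and \eqref{eq:future} on $[0,t]$ solves their backward sampling equation.

The case $k=N=1$, $\mS=1$, $\vc=0$, $\mC=\mathbf 0$ shows the mechanism:
\[
\rd x=(-x-v)\,\rd t+\rd W_1,\qquad \rd v=-v\,\rd t+\rd W_1+\rd W_2 .
\]
The filter for $v(t)$ is $\mathcal N(0,1)$ whatever the data. Yet the smoother variance is $\frac12(1+e^{-2(t-s)})$. All the information that $v$ carries about $x$ concerns the future, although the system is an ordinary adapted diffusion.

\section{Universal Approximation}\label{sec:3}

\subsection{The Main Result}\label{sec:3.1}

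Let $\vs=(s_1,\dots,s_p)$ be a finite list of times, and call $\max_is_i-\min_is_i$ its diameter. The true posterior is
\[
\pi_{\vs|t}=\mathrm{Law}\Big(\big(\x(s_i),\y(s_i)\big)_{i\le p}\ \Big|\ \x|_{[0,t]}\Big).
\]
Let $\hat\pi_{\vs|t}$ be the law of $\big(\hat\x(s_i),\psi(\hat\z(s_i))\big)_{i\le p}$, where $(\hat\x,\hat\z)$ is the sample of Theorem \ref{thm:posterior} for the true data $\x|_{[0,t]}$. For $p=1$, the cases $s_1=t$, $s_1<t$, and $s_1>t$ give the filter, the smoother, and the forecast. Larger $p$ describes sampled trajectories. The observed variables are never decoded.

We compare these laws in the quadratic Wasserstein distance $\mathcal W$ associated with the cost
\begin{equation}\label{eq:cost}
\frac1p\sum_{i=1}^p\Big(\min\big\{|\x_i-\x_i'|^2,1\big\}+|\y_i-\y_i'|^2\Big).
\end{equation}

\begin{thm}[\textbf{Universality of Physics-Constrained CGNSs}]\label{thm:main}
Assume \textbf{(1)}--\textbf{(2)}, and fix $\varepsilon>0$ and $0<S<\infty$. There exist a model $\mathcal M(N,\mS,\vc,\mC)$, a bounded Lipschitz decoder $\psi$, and a burn-in time $t_0$ with the following properties.
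\begin{enumerate}[label=\textbf{(\alph*)}]
\item \emph{Posteriors.} For every $t\ge t_0$ and every finite list $\vs$ of times in $[t_0,t+S]$ with diameter at most $S$,
\[
\E\,\mathcal W\big(\pi_{\vs|t},\hat\pi_{\vs|t}\big)^2\le\varepsilon^2 .
\]
The expectation is over the true data.
\item \emph{Equilibrium.} For every finite list $\vs$ with diameter at most $S$, the law of $(\x(s_i),\psi(\z(s_i)))_{i\le p}$ in the stationary model is within $\mathcal W$-distance $\varepsilon$ of the true law of $(\x(s_i),\y(s_i))_{i\le p}$. This holds even without the truncation in \eqref{eq:cost}.
\item \emph{Likelihood.} If \textbf{(3)} also holds, the model in \textbf{(a)}--\textbf{(b)} can be chosen with the true $\mS$ and with
\[
\limsup_{t\to\infty}\frac1t\,D_{\mathrm{KL}}\big(P_{[0,t]}\,\big\|\,\hat P_{[0,t]}\big)\le\varepsilon .
\]
Here $P_{[0,t]}$ and $\hat P_{[0,t]}$ are the laws of $\x|_{[0,t]}$ under the truth and under the model, with the same law of $\x(0)$.
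\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:C}. In part \textbf{(a)} there is no upper bound on the time $t$, on the lags $t-s_i$, or on the number $p$ of sampling times.

The argument has three steps. First, we write $\y$, approximately in law, as a time-invariant function of a finite stretch of the observed path and of the independent noise $\vu$. This stretch extends into the future. Second, we choose $\mS$, $\vc$, and $\mC$ so that \eqref{eq:innov} forecasts $\x$ accurately over that stretch and also has nearly the true equilibrium. Third, we raise $N$ until the stretch can be read off from $(\vr,\vv)$. Since the innovation is a Wiener process at every level, the third step does not change the law of $\x$ obtained in the second.

\subsection{Pathwise Error and Temporal Autocorrelation}\label{sec:3.2}

For an exact CGNS, the posterior mean has optimal pathwise error and the backward samples have the correct autocorrelation \cite{AC}. Both properties carry over, up to $\varepsilon$, to every system satisfying \textbf{(1)}--\textbf{(2)}.

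\begin{cor}[\textbf{Near-Optimal Means and Consistent Samples}]\label{cor}
Take the model of Theorem \ref{thm:main}. Let $\hat\y=\psi(\hat\z)$ be a decoded sample given $\x|_{[0,t]}$, and let $\hat{\bm\mu}(s)$ be its mean given the data. For $s,s'\in[t_0,t]$ with $|s-s'|\le S$,
\begin{gather*}
\E|\y(s)-\hat{\bm\mu}(s)|^2\le\E\big|\y(s)-\E[\y(s)\mid\x|_{[0,t]}]\big|^2+\varepsilon^2,\\
\big|\E\langle\hat\y(s),\hat\y(s')\rangle-\E\langle\y(s),\y(s')\rangle\big|\le2\varepsilon\big(\E|\y(0)|^2\big)^{1/2}+\varepsilon^2 .
\end{gather*}
\end{cor}

\begin{proof}
For $p=1$, the $\y$-means of two laws differ by at most their $\mathcal W$-distance. The first bound then follows from the orthogonality property of conditional expectation. For the second, take $p=2$ and couple the two posteriors optimally. The $L^2$ errors $e_1,e_2$ at the two times satisfy $e_1^2+e_2^2\le2\varepsilon^2$. The left-hand side is at most $(e_1+e_2)(\E|\y(0)|^2)^{1/2}+e_1e_2$.
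\end{proof}

\subsection{Scope of the Result}\label{sec:3.3}

\begin{rmk}[\textbf{Uncorrelated Noise}]
Replacing $\vv$ by $\vv-\mB\mS^{-1}\x$ removes $\W_1$ from the hidden equations. Theorem \ref{thm:main} therefore also holds for CGNSs with independent observed and hidden noises, provided the decoder may depend on $\x$ as well as on $\z$. In either form, the hidden state is not a function of $\y$. We make no claim for architectures that require an encoder $\z=\varphi(\y)$, as in \cite{CGKN,NCGM}.
\end{rmk}

\begin{rmk}[\textbf{What Cannot Be Dropped}]
An affine decoder gives a Gaussian filter, so \textbf{(a)} fails for small $\varepsilon$ when the true filter is not Gaussian. A fair two-state chain $\y$ independent of $\x$ is an example. Without the quadratic terms the equilibrium of $\x$ is Gaussian, so \textbf{(b)} fails for non-Gaussian $\x$. Part \textbf{(c)} is special to continuous time. In a discrete-time CGNS, the next observation is Gaussian given the past. For independent observations with a common non-Gaussian law of finite variance, the relative entropy rate is then at least the divergence of that law from its moment-matched Gaussian.
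\end{rmk}

\begin{rmk}[\textbf{Limitations}]
The proof gives no bound on $N$, on $t_0$, or on the Lipschitz constant of $\psi$, and all of them may depend on $S$. It does not provide a training algorithm. When \textbf{(3)} fails, the construction uses a small noise level at which the data and the model have different quadratic variations, and we assert no likelihood bound.
\end{rmk}

\section{Conclusion}\label{sec:4}

With a nonlinear decoder, one explicit hierarchy of dissipative, energy-conserving CGNSs approximates every stationary system that satisfies \textbf{(1)}--\textbf{(2)}. A single member recovers the filter, the smoother at all lags, and the sampled trajectories, forecasts, and equilibrium statistics on a prescribed window. Conditional linearity and the physics constraints therefore cause no irreducible model error in these metrics. The hidden variables in the construction represent the memory of the observations, their future innovations, and independent randomness. How many such variables are needed for particular classes of turbulent systems remains open.

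\appendix
\section{Appendix}

\subsection{Preliminary Definitions and Facts}\label{app:A}

Let $\cX=C(\R;\R^k)$ carry the topology of locally uniform convergence. Write $\theta_t\x=\x(t+\cdot)$, let $\cG_J$ be the $\sigma$-algebra generated by $\x|_J$, and put $\cG_t=\cG_{(-\infty,t]}$. The true law of $\x$ is $P$. For stationary laws, $Q_n\to Q$ means weak convergence together with convergence of the second moment of $\x(0)$. This convergence is metrizable. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable.

\begin{defn}[\textbf{Drifts}]
A \emph{drift} is a $\cG_0$-measurable map $\vg:\cX\to\R^k$. It has \emph{memory} $L$ if it is $\cG_{[-L,0]}$-measurable. Given $\mS$, a stationary law \emph{has drift $\vg$} if under it
\begin{equation}\label{eq:sde}
\rd\x=\big(-\x(t)+\vg(\theta_t\x)\big)\rd t+\mS\,\rd\W
\end{equation}
for a process $\W$ with Wiener increments in the filtration $(\cG_t)$. Let $\cS_M$ be the set of stationary laws having a drift bounded by $M$. Let $\gamma$ be the stationary OU law, which has drift $\mathbf 0$.
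\end{defn}

\begin{defn}[\textbf{Readouts}]
The unique bounded solution of \eqref{eq:rho} on $\R$ is $\rho_\alpha^\infty(\theta_t\x)$, where
\[
\rho^\infty_\alpha(\x)=\int_0^\infty ae^{-as}\exp\Big(\mathrm i\varsigma\int_{-s}^0x_j(q)\,\rd q\Big)\rd s .
\]
Let $\vr^\infty$ be the corresponding vector of monomials. The set $\cA$ consists of all drifts $\vc+\mC\vr^\infty$, at all levels $N$.
\end{defn}

An element of $\cA$ can be used at any higher level by padding $\mC$ with zeros. Changing $\varsigma$ conjugates $\rho^\infty_\alpha$, so $\cA$ consists of all $\R^k$-valued polynomials in the real and imaginary parts of the $\rho^\infty_\alpha$. These functions are bounded and continuous.

The $\rho^\infty_\alpha$ also determine $\x|_{(-\infty,0]}$. Indeed, a bounded continuous function on $[0,\infty)$ is determined by its Laplace transform at the positive integers. So they determine $\exp(\mathrm i\int_{-s}^0x_j)$ for all $s$, hence the phase by continuity, and hence $x_j$.

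We use three known facts.
\begin{enumerate}[label=\textbf{(F\arabic*)}]
\item \emph{Innovation representation} \cite[Ch.~7]{LS}. Let $\rd\x=(-\x+\vh)\rd t+\mS\rd\W$, with $\E\int|\vh|^2\rd t<\infty$ on bounded intervals. In any smaller filtration to which $\x$ is adapted, the same equation holds with a new Wiener process and with $\vh$ replaced by its optional projection. In particular, if $(\x,\vh)$ is stationary, the law of $\x$ has drift $\E[\vh(0)|\cG_0]$.

\item \emph{Girsanov's theorem} \cite[Chs.~6--7]{LS}. Let $\vg_t(\x)$ be bounded and nonanticipative. From any initial history, the equation $\rd\x=(-\x+\vg_t)\rd t+\mS\rd\W$ has a unique weak solution. On bounded intervals its law is equivalent to that for $\vg=\mathbf 0$. If a process as in \textbf{(F1)} has the same initial law, its relative entropy up to time $T$ with respect to this solution is at most
\begin{equation}\label{eq:KL}
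\frac12\,\E\int_0^T\big|\mS^{-1}\big(\vh(t)-\vg_t(\x)\big)\big|^2\rd t .
\end{equation}
By Pinsker's inequality and maximal coupling, the two processes can be coupled so that they share their history and differ on $[0,T]$ with probability at most the square root of \eqref{eq:KL}.

\item \emph{Mimicking} \cite[Theorem 3.6]{BS}. Let $\x$ be as in \textbf{(F1)}, and let $Z_t=(\theta_t\x)|_{[-L,0]}$ be its moving window. There is a measurable $\hat\vh$ with $\hat\vh(t,Z_t)=\E[\vh(t)|Z_t]$ for almost every $t\ge0$. There is also a weak solution of $\rd\hat\x=(-\hat\x+\hat\vh(t,\hat Z_t))\rd t+\mS\rd\hat\W$ whose window $\hat Z_t$ has the law of $Z_t$ for each $t\ge0$. This is the cited theorem with the moving window as its continuous updating function.
\end{enumerate}

Finally, let $\ell_m(s)=e^{-s/2}L_m(s)$, $m\ge0$, be the Laguerre functions. They form an orthonormal basis of $L^2(0,\infty)$ and satisfy $\ell_m(0)=1$ and $\ell_m'=-\frac12\ell_m-\sum_{j<m}\ell_j$. Hence
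\begin{equation}\label{eq:lag}
e^{\mA_Ns}\mathbf 1_N=(\ell_0,\dots,\ell_{N-1})^\tr(s),\qquad e^{\mA_N^\tr s}\mathbf 1_N=(\ell_{N-1},\dots,\ell_0)^\tr(s).
\end{equation}

\subsection{Proofs of Theorems \ref{thm:structure} and \ref{thm:posterior}}\label{app:B}

For a continuous input $\vnu$, consider the \emph{reduced system} \eqref{eq:rho}, \eqref{eq:innov}, with $\vr$ the vector of monomials and all $|\rho_\alpha|\le1$. It has a unique global solution, because its coefficients are locally Lipschitz and $\vr$ is bounded. The difference of two solutions with the same increments of $\vnu$ satisfies
\begin{equation}\label{eq:gronwall}
\tfrac{\rd}{\rd t}|\Delta\rho_\alpha|\le-|\Delta\rho_\alpha|+|\Delta\x|,\qquad \tfrac{\rd}{\rd t}|\Delta\x|\le C\max_\alpha|\Delta\rho_\alpha| .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:posterior}}]
Both $\vv$ and $\vu$ are stationary with covariance $\mI$, by \eqref{eq:lossless} and the corresponding identity for $\mA_N$. Put $\tilde\mB=(\mB,\eta\mI)$ and
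\[
\tilde\vnu(t)=(\W_1(t),\W_2(t))-\int_0^t\tilde\mB^\tr\vv\,\rd s .
\]
By \eqref{eq:x}, its first block is the innovation $\vnu$. Call its second block $\vnu'$.

It\^o's formula shows that $\mathbf K(t)=\E[\vv(t)\tilde\vnu(t)^\tr]$ solves $\dot{\mathbf K}=\mA\mathbf K-\tilde\mB+\tilde\mB$ with $\mathbf K(0)=\mathbf 0$. Thus $\mathbf K\equiv\mathbf 0$, and
\begin{equation}\label{eq:orth}
\E[\vv(t)\tilde\vnu(s)^\tr]=e^{\mA(t-s)}\mathbf K(s)=\mathbf 0\qquad(s\le t).
\end{equation}
It follows that the increments of the centered Gaussian process $\tilde\vnu$ are independent of its past. Its quadratic variation is $t\mI$, so it is a Wiener process.

By \eqref{eq:lossless}, $\rd\vv=-\mA^\tr\vv\,\rd t+\tilde\mB\,\rd\tilde\vnu$. Integrating $\rd(e^{\mA^\tr q}\vv)$ over $[s,\infty)$ gives \eqref{eq:future}, since $\mA$ is stable.

Now $\x(0)$, $\vnu$, $\vnu'$, and $\vu$ are independent. Through the reduced system, $\x|_{[0,t]}$ and $(\x(0),\vnu|_{[0,t]})$ determine each other. This proves (i)--(iii). Formula \eqref{eq:smoother} follows from \eqref{eq:future} and $\mathrm{Cov}(\vv(s))=\mI$.
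\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:structure}}]
Order the variables as follows: the $r_\vn$ by increasing degree, then $\vv$, $\vu$, and $\x$. The linear part of the drift is then lower triangular with negative diagonal. Multiply the variables by weights that decrease rapidly along this order, with equal weights for the two parts of each $r_\vn$ and weight one for $\x$. This makes the off-diagonal entries as small as we wish, so $\mathbf L+\mathbf L^\tr$ becomes negative-definite. The quadratic terms only rotate each $r_\vn$, so they conserve energy. The same weights show that solutions of \eqref{eq:r} are bounded and approach one another exponentially, uniformly in the driving path $\x$.

\emph{Existence.} Drive the reduced system by a Wiener process. It is Feller by \eqref{eq:gronwall}, and $\x$ is an OU process plus a bounded term. The Krylov--Bogoliubov theorem gives an invariant law. Start the full model with $(\x,\vr)$ from this law and $(\vv,\vu)$ independent and standard Gaussian. By \eqref{eq:orth}, $(\vv(t),\vu(t))$ is independent of $(\x(0),\vr(0),\vnu|_{[0,t]})$. Hence this product law is invariant.

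\emph{Uniqueness.} The pair $\bm\zeta=(\x,\vv)$ has an invertible noise matrix, and its drift is affine in $(\bm\zeta,\vr)$. Take a solution $\mathbf w$ from a deterministic state, and a second state $\mathbf w^*(0)$. Define
\[
\bm\zeta^*(t)=\bm\zeta(t)+(1-t)_+\big(\bm\zeta^*(0)-\bm\zeta(0)\big).
\]
Let $\vr^*$ solve \eqref{eq:r} along $\x^*$, and let $\vu^*$ solve \eqref{eq:u} with the same $\W_3$. Then $|\mathbf w^*-\mathbf w|\le Ce^{-ct}$ with deterministic constants. Moreover, $\mathbf w^*$ solves the model with the noise shifted by an adapted drift that obeys a bound of the same form. By Girsanov's theorem on $[0,\infty)$, its law is equivalent to that of the solution from $\mathbf w^*(0)$.

Choose the two initial states to be typical for two ergodic invariant measures. The time averages of any bounded Lipschitz function then have the same limit, so the two measures coincide. Uniqueness follows from the ergodic decomposition.
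\end{proof}

For $\vg=\vc+\mC\vr^\infty\in\cA$, let $Q_\vg$ be the law of $\x$ in the stationary model. It has drift $\vg$. It does not change when the level is raised, since the reduced systems are nested and their invariant laws are unique.

For a random path $\x$ with $\sup_t\E|\x(t)|^2<\infty$, define
\begin{equation}\label{eq:lift}
\vnu[\x](t)=\mS^{-1}\Big(\x(t)-\x(0)-\int_0^t\big(-\x(s)+\vg(\theta_s\x)\big)\rd s\Big),\qquad
\z[\x](t)=\big(\vr^\infty(\theta_t\x),\vv(t),\vu(t)\big).
\end{equation}
Here $\vv$ is given by \eqref{eq:future} with $\vnu=\vnu[\x]$, and $\vnu'$ and $\vu$ are independent of each other and of $\x$. The two proofs above show that, if $\x$ has law $Q_\vg$, then $(\x,\z[\x])$ is the stationary solution of the model.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:C}

We need five lemmas. The first three concern the observed process, and the last two construct the decoder.

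\begin{lem}[\textbf{Bounded Drifts}]\label{lem:bounded}
Fix $\mS$ and $M$.
\begin{enumerate}[label=(\roman*)]
\item The set $\cS_M$ is convex and tight, and $\E_Q|\x(0)|^4$ is bounded on it. On each bounded time interval, its members are equivalent to $\gamma$ and their densities are uniformly integrable.
\item Let $\vg$ have finite memory and $|\vg|\le M$, and let $\mathfrak m$ be a probability measure on $\cX$. There are $\vg_n\in\cA$ with $|\vg_n|\le M+1$ and
\[
\sup_{Q\in\cS_{M+1}\cup\{\mathfrak m\}}\E_Q|\vg_n-\vg|^2\to0 .
\]
\item In the setting of (ii), there is exactly one stationary law $Q_\vg$ with drift $\vg$, and $Q_{\vg_n}\to Q_\vg$.
\item Let $Q\in\cS_M$ have drift $\bm\beta$, and let $\vg=\E_Q[\bm\beta|\cG_{[-L,0]}]$. Then $Q_\vg=Q$ on every time interval of length $L$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For convexity, add the label of the mixture component to the filtration and apply \textbf{(F1)}. Under $Q\in\cS_M$, variation of constants writes $\x$ as a stationary OU process plus a process that is bounded by $M$ and $2M$-Lipschitz. This gives tightness and the moment bound.

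Given $\cG_{-1}$, the law of $\x|_{[-1,L]}$ has a positive density with respect to the OU law started at $\x(-1)$. The second moment of this density is at most $\exp(|\mS^{-1}|^2M^2(L+1))$. On $[0,L]$, that OU law has a positive density with respect to $\gamma$, which is bounded uniformly for $|\x(-1)|\le K$. Hence $Q$ is equivalent to $\gamma$ on $\cG_{[0,L]}$, and
\[
Q(E)\le Q\big(|\x(-1)|>K\big)+C_K\,\gamma(E)^{1/2},\qquad E\in\cG_{[0,L]} .
\]
This proves uniform integrability.

(ii) Let $\vg$ have memory $L$, and let $0<\delta<1$. By the theorems of Lusin and Tietze and by (i), there is a continuous $\vg'$ with memory $L$ and $|\vg'|\le M$ such that $Q(\vg'\ne\vg)<\delta$ for all $Q\in\cS_{M+1}\cup\{\mathfrak m\}$. Choose a compact $\cK\subset C((-\infty,0];\R^k)$ that has probability at least $1-\delta$ under all these laws.

The Stone--Weierstrass theorem gives $\mathbf p\in\cA$ with $|\mathbf p-\vg'|<\delta$ on $\cK$. The range of $\mathbf p$ is bounded. On that range, approximate the projection onto the ball of radius $M$ within $\delta$ by a polynomial map $\mathbf q$. Then $\mathbf q\circ\mathbf p$ lies in $\cA$, is bounded by $M+1$, and is within $2\delta$ of $\vg'$ on $\cK$. Let $\delta\to0$.

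(iii) By \textbf{(F2)}, the window of length $L$ of a solution of \eqref{eq:sde} is a Markov process. From every state, its transition law over time $L+1$ is equivalent to $\gamma$. So all invariant laws of this transition are equivalent. Distinct ergodic ones would be mutually singular, so there is at most one. This proves uniqueness.

The laws $Q_{\vg_n}$ lie in $\cS_{M+1}$. Let $Q$ be a subsequential limit. By (i) and Lusin's theorem, expectations of bounded Borel functions of a finite window converge along the subsequence. Let $\xi$ be such a function that is $\cG_s$-measurable. For $t>s$, define $\vnu[\x]$ by \eqref{eq:lift} with the drift $\vg$. Then
\[
\E_{Q_{\vg_n}}\Big[\xi\,e^{\mathrm i\bm\omega\cdot(\vnu[\x](t)-\vnu[\x](s))}\Big]
=e^{-|\bm\omega|^2(t-s)/2}\,\E_{Q_{\vg_n}}[\xi]+O\big(\E_{Q_{\vg_n}}|\vg_n-\vg|\big)
\]
for each $\bm\omega\in\R^k$. The error tends to zero by (ii), so $Q$ has drift $\vg$. This proves existence and weak convergence. The second moments converge by (i).

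(iv) Apply \textbf{(F3)} with $\vh(t)=\bm\beta(\theta_t\x)$. By stationarity, $\hat\vh(t,\cdot)=\vg$ almost surely under the window law of $Q$, for almost every $t$. The mimicking process therefore solves \eqref{eq:sde}, and its window has that law at all times. So this law is invariant, and the uniqueness in (iii) finishes the proof.
\end{proof}

A drift that is close to the true one in $L^2(P)$ need not have an equilibrium close to $P$. The next lemma achieves both. It mixes a law that has the right equilibrium with a law that predicts well, and then passes to finite memory. The mixture still predicts well, by the standard likelihood bound for Bayesian mixtures.

\begin{lem}[\textbf{Simultaneous Approximation of Drift and Equilibrium}]\label{lem:both}
Let $P$ be a stationary law with a finite second moment and with drift $\vb\in L^2(P)$. There are bounded finite-memory drifts $\vg_n$ such that $\vg_n\to\vb$ in $L^2(P)$ and $Q_{\vg_n}\to P$.
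\end{lem}

\begin{proof}
We write the proof for $\mS=\mI$. In general, apply it to $\mS^{-1}\x$. Fix $\delta>0$. Choose a bounded drift $\vg_0$ with some memory $L_0$ and $\E_P|\vb-\vg_0|^2\le\delta$, and put $R=Q_{\vg_0}$.

For $M\ge\sup|\vg_0|$ and $\x\sim P$, define
\[
\x'(t)=\x(t)-\int_{-\infty}^te^{-(t-s)}\big(\vb\,1_{\{|\vb|>M\}}\big)(\theta_s\x)\,\rd s .
\]
Then $\rd\x'=(-\x'+(\vb1_{\{|\vb|\le M\}})(\theta_t\x))\rd t+\rd\W$. By \textbf{(F1)}, the law $P'$ of $\x'$ lies in $\cS_M$. As $M\to\infty$, the subtracted integral tends to zero in $L^2$, and locally uniformly in probability. So $P'\to P$. Taking $M$ large and then $w\in(0,1)$ small, we make
\[
Q=(1-w)P'+wR\in\cS_M
\]
as close to $P$ as we wish.

Let $\bm\beta$ be the drift of $Q$. Let $\va_t=\E_Q[\bm\beta\circ\theta_t|\cG_{[0,t]}]$, in a progressive version bounded by $M$. Let $D_t=\rd Q/\rd R$ on $\cG_{[0,t]}$, so that $D_t\ge w$. On bounded intervals $P\ll\gamma$ by \textbf{(F2)}, and $\gamma$ is equivalent to $Q$ and to $R$. Hence Girsanov's formula for $D_t$ holds $P$-almost surely. Substituting $\rd\x=(-\x+\vb\circ\theta_s)\rd s+\rd\W$ into it gives, for $t\ge L_0$,
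\[
\log\frac{D_t}{D_{L_0}}=\int_{L_0}^t(\va_s-\vg_0\circ\theta_s)\cdot\rd\W+\frac12\int_{L_0}^t\Big(|(\vb-\vg_0)\circ\theta_s|^2-|\vb\circ\theta_s-\va_s|^2\Big)\rd s .
\]
Let $E=\{D_{L_0}\le K\}$ with $K\ge1$. On $E$, the left-hand side is at least $-\log(K/w)$. Multiplying by $1_E$ and taking expectations under $P$ yields
\[
\int_{L_0}^t\E_P\big[1_E|\vb\circ\theta_s-\va_s|^2\big]\rd s\le\delta(t-L_0)+2\log(K/w).
\]
The variables $|\vb\circ\theta_s-\va_s|^2$ are uniformly integrable. So for large $K$, the complement of $E$ contributes at most $\delta$ at each time $s$. It follows that there are arbitrarily large $L$ for which $\vg=\va_L\circ\theta_{-L}$ satisfies $\E_P|\vb-\vg|^2\le3\delta$.

This $\vg$ is a version of $\E_Q[\bm\beta|\cG_{[-L,0]}]$. By Lemma \ref{lem:bounded}(iv), $Q_\vg=Q$ on intervals of length $L$. So $Q_\vg$ is close to $P$ when $L$ is large. Since $\delta$ was arbitrary, the lemma follows.
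\end{proof}

A \emph{continuation} of $\x$ by $(\mS,\vg)$ is a process that equals $\x$ on $(-\infty,0]$ and solves \eqref{eq:sde} on $[0,\infty)$ in its own filtration. It may be coupled with the future of $\x$ in any way.

\begin{lem}[\textbf{Forecast Models}]\label{lem:forecast}
Assume \textbf{(1)}--\textbf{(2)}, and let $T$ be a positive integer. There are invertible matrices $\mS_n$, drifts $\vg_n\in\cA$, and continuations $\x_n$ of $\x$ by $(\mS_n,\vg_n)$ such that
\[
Q_{\vg_n}\to P\qquad\text{and}\qquad\sup_{[0,T]}|\x_n-\x|\to0\ \text{ in probability}.
\]
Here $Q_{\vg_n}$ is formed with $\mS_n$. Under \textbf{(3)}, $P$ has a drift $\vb\in L^2(P)$, and we can take $\mS_n=\mS$ and $\vg_n\to\vb$ in $L^2(P)$.
\end{lem}

\begin{proof}
Under \textbf{(3)}, fact \textbf{(F1)} gives the drift $\vb=\E[\vh(0)+\x(0)|\cG_0]$. Apply Lemma \ref{lem:both}, then Lemma \ref{lem:bounded}(ii)--(iii) with $\mathfrak m=P$, and then the coupling in \textbf{(F2)}. We treat the general case in three steps.

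\emph{Step 1: regularization.} Let $\W$ be a two-sided Wiener process independent of $\x$, and consider
\[
\rd\tilde\x=\kappa(\x-\tilde\x)\,\rd t+\sigma\,\rd\W .
\]
Let $\x^{\mathrm{eq}}$ be its stationary solution. Let $\x^{\mathrm{fc}}$ equal $\x$ on $(-\infty,0]$ and solve the equation afterwards. Let $\kappa\to\infty$ and then $\sigma\to0$. By variation of constants and continuity of $\x$, both processes converge to $\x$ locally uniformly in probability. Jensen's inequality and Fatou's lemma give $\E|\x^{\mathrm{eq}}(0)|^2\to\E|\x(0)|^2$.

It therefore suffices to fix $\kappa$ and $\mS=\sigma\mI$, with $\sigma>0$ outside a countable set, and to find $\vg\in\cA$ with two properties. First, $Q_\vg$ is arbitrarily close to the law of $\x^{\mathrm{eq}}$. Second, a continuation equals $\x^{\mathrm{fc}}$ on $[0,T]$ with probability arbitrarily close to one.

\emph{Step 2: a time-invariant drift for $\x^{\mathrm{fc}}$.} For an interval $J$, sum the squared increments of the first coordinate of a path over $2^n$ equal pieces of $J$. Let $V(J)$ be the upper limit of these sums, and call $J$ \emph{rough} if $V(J)=\sigma^2|J|$. For each $J$, these events are disjoint for different $\sigma$. So for all but countably many $\sigma$, $P$-almost surely no interval with rational endpoints is rough. Fix such a $\sigma$, and define
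\[
\hat\tau(\x)=\inf\{a\in\mathbb Q,\ a\ge0:\ \text{no rational subinterval of }(-\infty,-a]\text{ is rough}\}.
\]
Every fixed subinterval of $[0,\infty)$ is almost surely rough for $\x^{\mathrm{fc}}$. Together with the stationarity of $P$, this gives $\hat\tau(\theta_t\x^{\mathrm{fc}})=t$ almost surely, for each $t>0$.

By \textbf{(F1)}, in its own filtration $\x^{\mathrm{fc}}$ satisfies $\rd\x^{\mathrm{fc}}=(-\x^{\mathrm{fc}}+\vb_t(\x^{\mathrm{fc}}))\rd t+\sigma\rd\tilde\W$ for $t\ge0$, with a progressive square-integrable functional $\vb_t$. Put $\vb(\x)=\vb_{\hat\tau}(\theta_{-\hat\tau}\x)$ if $0<\hat\tau(\x)<T$, and $\vb(\x)=\mathbf 0$ otherwise. Then $\vb$ is a drift, and $\vb(\theta_t\x^{\mathrm{fc}})=\vb_t(\x^{\mathrm{fc}})$ almost surely for each $t\in(0,T)$. Moreover,
\[
\vb\in L^2(\mathfrak m),\qquad\text{where}\quad \mathfrak m=\frac1T\int_0^T\mathrm{Law}(\theta_t\x^{\mathrm{fc}})\,\rd t .
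\]

\emph{Step 3: patching.} Choose a bounded finite-memory drift $\vg^{\mathrm{fc}}$ close to $\vb$ in $L^2(\mathfrak m)$. The process $\x^{\mathrm{eq}}$ satisfies \textbf{(3)}. So Lemma \ref{lem:both} gives a bounded finite-memory drift $\vg^{\mathrm{eq}}$ whose stationary law is close to the law of $\x^{\mathrm{eq}}$.

Let $\vg^*$ equal $\vg^{\mathrm{eq}}$ when $[-T-1,-T]$ is rough, and $\vg^{\mathrm{fc}}$ otherwise. It is bounded and has finite memory. Under $\mathfrak m$ we have $\vg^*=\vg^{\mathrm{fc}}$ almost surely. Under $Q_{\vg^{\mathrm{eq}}}$ we have $\vg^*=\vg^{\mathrm{eq}}$ almost surely, so $Q_{\vg^*}=Q_{\vg^{\mathrm{eq}}}$.

Lemma \ref{lem:bounded}(ii)--(iii) now gives $\vg\in\cA$ with $Q_\vg$ close to $Q_{\vg^{\mathrm{eq}}}$ and with $\E_{\mathfrak m}|\vg-\vb|^2$ small. For $\x^{\mathrm{fc}}$, the quantity \eqref{eq:KL} equals $T\,\E_{\mathfrak m}|\vg-\vb|^2/(2\sigma^2)$. Hence \textbf{(F2)} provides the continuation.
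\end{proof}

We turn to the decoder. Drawing each $\y(q)$ separately given $\x$ would destroy the temporal dependence. Instead, we draw an entire path at rare marker times and follow it until the next marker.

\begin{lem}[\textbf{A Time-Invariant Conditional Sampler}]\label{lem:sampler}
Assume \textbf{(1)}--\textbf{(2)}, and fix $\delta,S>0$. Let $\vu$ be a stationary solution of \eqref{eq:u}, independent of $\x$. There are a level $N_0$, times $t_1,\dots,t_d\in\R$, and a bounded Lipschitz $\mathbb H$-valued map $\Phi$ with the following property. Write
\[
\Phi_q(\x)=\Phi\big(\x(q+t_1),\dots,\x(q+t_d),\vu(q)\big),
\]
with $\vu$ at level $N_0$. For every $s$ there is a process $\bar\y$, which is a function of $(\x,\vu)$, such that $(\x,\bar\y)$ has the law of $(\x,\y)$ and
\[
\|\bar\y(q)-\Phi_q(\x)\|\le\delta\qquad\text{for all }q\in[s,s+S].
\]
\end{lem}

\begin{proof}
Since $\mA_N$ is lower triangular, the processes $\vu$ at different levels are nested when they are driven by the same $\W_3$. Let $u^1$ and $u^2$ be the first coordinates of the two blocks. They are independent scalar OU processes with variance one.

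The path spaces are Polish. So there is a Borel map $Y$ such that $(\x,Y(\x,\xi))$ has the law of $(\x,\y)$ when $\xi\sim\mathcal N(0,1)$ is independent of $\x$ \cite[Theorem 6.10]{Ka}. For $K>0$, let $\tau_s=\sup\{q\le s:|u^1(q)|\ge K\}$, which is almost surely finite. Define
\[
\bar\y^{s}(q)=Y\big(\theta_{\tau_s}\x,u^2(\tau_s)\big)(q-\tau_s),\qquad \tilde\y(q)=\bar\y^{q}(q).
\]
Given $u^1$, the time $\tau_s$ is deterministic. By stationarity, the conditional law of $(\x,\bar\y^s)$ given $u^1$ is the law of $(\x,\y)$. If $|u^1|<K$ on $[s,s+S]$, then $\tau_q=\tau_s$ on that interval. Therefore, for $q\in[s,s+S]$,
\[
\|\tilde\y(q)-\bar\y^s(q)\|^2\le4\,\E|\y(0)|^2\;\mathbb P\Big(\sup_{[0,S]}|u^1|\ge K\Big).
\]
Choose $K$ so that the right-hand side is at most $\delta^2/4$.

The variable $\tilde\y(0)$ is a square-integrable function of $\x$ and of the increments of $\W_3$ before time $0$. By \eqref{eq:lag}, the coordinates of $\vu(0)$ are the Laguerre coefficients of these increments. Taken over all levels, they generate the same $\sigma$-algebra up to null sets. By martingale convergence and the density of Lipschitz functions in $L^2$, the variable $\tilde\y(0)$ is within $\delta/2$ of some $\Phi_0(\x)$ of the stated form. The construction commutes with time shifts, so $\|\tilde\y(q)-\Phi_q(\x)\|\le\delta/2$ for every $q$. Take $\bar\y=\bar\y^s$.
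\end{proof}

The last lemma shows that the present hidden state nearly determines the observed path at both earlier and later times.

\begin{lem}[\textbf{Reconstruction from the Hidden State}]\label{lem:reconstruct}
Fix $\mS$ and $\vg\in\cA$. Let $\mathcal P$ be a tight family of laws on $\cX$ with $\sup_{Q\in\mathcal P}\sup_t\E_Q|\x(t)|^2<\infty$. Fix $t_*\in\R$ and $\delta>0$. For all large $N$, there is a Lipschitz map $\chi$ such that
\[
\mathbb P\big(|\chi(\z[\x](0))-\x(t_*)|>\delta\big)<\delta
\]
whenever the law of $\x$ lies in $\mathcal P$.
\end{lem}

\begin{proof}
By tightness and Markov's inequality, there is a compact $\cK\subset\cX$ of probability at least $1-\delta/2$ under every law in $\mathcal P$, on which $\int_0^\infty e^{-s/4}|\x(s)|^2\rd s$ is bounded. Since $\vg$ is bounded, \eqref{eq:lift} shows that $\int_0^\infty e^{-s/2}|\vnu[\x](s)|^2\rd s$ is also bounded on $\cK$. Define
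\[
\bm\lambda_m(\x)=\int_0^\infty\ell_m'(s)\,\vnu[\x](s)\,\rd s,\qquad m\ge0 .
\]
By the Cauchy--Schwarz inequality, the tail of this integral is uniformly small on $\cK$. Hence $\bm\lambda_m$ is continuous on $\cK$.

The functions $\rho^\infty_\alpha$ and $\bm\lambda_m$ together separate the points of $\cK$. The former determine the past of $\x$. The $\ell_m'$ span all polynomials times $e^{-s/2}$, and polynomials are dense in $L^2(e^{-s/2}\rd s)$. So the $\bm\lambda_m$ determine $\vnu[\x]$ on $[0,\infty)$. The reduced system then determines the future of $\x$.

By the Stone--Weierstrass theorem, $\x(t_*)$ is within $\delta/2$ on $\cK$ of a polynomial in finitely many $\rho^\infty_\alpha$ and $\bm\lambda_m$. Modify this polynomial outside the image of $\cK$ to obtain a Lipschitz map $F$.

For large $N$, the required $\rho^\infty_\alpha$ are among the coordinates of $\vr^\infty$. For fixed $m$, collect coordinate $N-m$ from each of the $k$ blocks of $\vv(0)$. By \eqref{eq:future} and \eqref{eq:lag}, this vector equals
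\[
\int_0^\infty\big(e^{-\eta^2s/2}\ell_m(s)\big)'\,\vnu[\x](s)\,\rd s+\bm\xi_{m,N},
\]
where $\bm\xi_{m,N}$ is the centered Gaussian contribution of $\vnu'$. By \eqref{eq:lossless}, $\int_0^\infty e^{\mA^\tr s}(\mB\mB^\tr+\eta^2\mI)e^{\mA s}\rd s=\mI$. So each coordinate of $\bm\xi_{m,N}$ has variance $1-\int_0^\infty e^{-\eta^2s}\ell_m(s)^2\rd s$, which tends to zero with $\eta=1/N$.

Also $\E|\vnu[\x](s)|\le C(1+s)$ uniformly over $\mathcal P$. The displayed vector therefore converges to $\bm\lambda_m(\x)$ in $L^1$, uniformly over $\mathcal P$. Let $\chi$ be $F$ evaluated at these coordinates of $\z[\x](0)$. Since $F$ does not depend on $N$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
\emph{Choice of the model.} Put $\delta=\varepsilon/5$, and take $\Phi$ from Lemma \ref{lem:sampler}. Apply Lemma \ref{lem:forecast} with $T\ge S+\max_i|t_i|$. Throughout, $\vu$ and $\vnu'$ are independent of each other and of all the observed paths.

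The map $\Phi$ is bounded and Lipschitz, and a continuation agrees with $\x$ before time $0$. So for large $n$, the continuation $\x^+=\x_n$ satisfies
\begin{equation}\label{eq:fc}
\big\|\min\{|\x^+(q)-\x(q)|,1\}\big\|\le\delta,\qquad\|\Phi_q(\x^+)-\Phi_q(\x)\|\le\delta\qquad\text{for all }q\le S .
\end{equation}
By Skorokhod's representation theorem, paths with laws $Q_{\vg_n}$ can be coupled with $\x$ so that they converge to it almost surely. Their squared values are uniformly integrable, by stationarity and the convergence of second moments. So for large $n$, there is $\x^\circ\sim Q_{\vg_n}$ with
\begin{equation}\label{eq:eq}
\|\x^\circ(q)-\x(q)\|\le\delta,\qquad\|\Phi_q(\x^\circ)-\Phi_q(\x)\|\le\delta\qquad\text{for all }q\in[0,S].
\end{equation}
Fix such an $n$, and write $\mS$ and $\vg=\vc+\mC\vr^\infty$ for $\mS_n$ and $\vg_n$. Under \textbf{(3)}, also require $\frac12\E_P|\mS^{-1}(\vb-\vg)|^2\le\varepsilon$.

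\emph{Choice of the decoder.} Let $\mathcal P$ consist of $Q_\vg$ and the laws of $\theta_q\x^+$, $q\in\R$. Before time $0$, $\x^+$ is the stationary process $\x$. After time $0$, it is an OU process started at $\x(0)$ plus a bounded Lipschitz term. Hence $\mathcal P$ is tight and has bounded second moments.

Apply Lemma \ref{lem:reconstruct} to $t_1,\dots,t_d$ at a common level $N\ge N_0$ that also accommodates $\vg$. With the resulting maps $\chi_i$, define
\[
\psi(\z)=\Phi\big(\chi_1(\z),\dots,\chi_d(\z),\vu\big),
\]
where $\Phi$ reads only the level-$N_0$ coordinates of $\vu$. This map is bounded and Lipschitz. If the tolerance in that lemma is small enough, then
\begin{equation}\label{eq:dec}
\|\psi(\z[\x^+](q))-\Phi_q(\x^+)\|\le\delta,\qquad\|\psi(\z[\x^\circ](q))-\Phi_q(\x^\circ)\|\le\delta\qquad\text{for all }q\in\R .
\end{equation}
Raising $N$ has changed neither $\vg$ nor $Q_\vg$, so \eqref{eq:fc} and \eqref{eq:eq} still hold.

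\emph{Proof of \textbf{(a)}.} Fix $t$ and $\vs$. By stationarity, we may translate the pair $(\x,\x^+)$ so that the continuation starts at time $t$. Then \eqref{eq:fc} holds for all $q\le t+S$, and \eqref{eq:dec} holds for all $q$.

After time $t$, the increments of $\vnu[\x^+]$ are Wiener increments independent of $\x|_{(-\infty,t]}$. Use them, together with $\vnu'$ and $\vu$, to build the sample $(\hat\x,\hat\z)$ of Theorem \ref{thm:posterior} from the data $\x|_{[0,t]}$. This sample differs from $(\x^+,\z[\x^+])$ only because it starts from $\vr(0)=\mathbf 0$ instead of $\vr^\infty(\x)$.

At a time $q\in[0,t]$, the two versions of $\rho_\alpha$ differ by at most $e^{-q}$. Hence the two innovations differ by a drift of size at most $Ce^{-q}$ on $[0,t]$, and they have equal increments afterwards. Using \eqref{eq:future} for $\vv$, and \eqref{eq:gronwall} on $[t,t+S]$, we obtain
\[
|\hat\x(q)-\x^+(q)|+|\hat\z(q)-\z[\x^+](q)|\le Ce^{-\min\{q,t\}},\qquad0\le q\le t+S .
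\]
The constant depends only on the model and on $S$. Choose $t_0$ so that $C(1+\mathrm{Lip}\,\psi)e^{-t_0}\le\delta$.

Now take $\bar\y$ from Lemma \ref{lem:sampler} with $s=\min_is_i$. At each $q=s_i$, consecutive members of the chain
\[
\bar\y(q),\qquad\Phi_q(\x),\qquad\Phi_q(\x^+),\qquad\psi(\z[\x^+](q)),\qquad\psi(\hat\z(q))
\]
are within $\delta$ in $L^2$. Likewise, $\|\min\{|\hat\x(q)-\x(q)|,1\}\|\le2\delta$.

Given $\x|_{[0,t]}$, the vector $(\x(s_i),\bar\y(s_i))_i$ has law $\pi_{\vs|t}$, and the vector $(\hat\x(s_i),\psi(\hat\z(s_i)))_i$ has law $\hat\pi_{\vs|t}$. Their conditional joint law is a coupling of the two posteriors. Therefore
\[
\E\,\mathcal W(\pi_{\vs|t},\hat\pi_{\vs|t})^2\le(2\delta)^2+(4\delta)^2\le\varepsilon^2 .
\]

\emph{Proof of \textbf{(b)}.} By stationarity, we may take all $s_i$ in $[0,S]$. The pair $(\x^\circ,\z[\x^\circ])$ is the stationary solution of the model. Take $\bar\y$ from Lemma \ref{lem:sampler} with $s=0$. By \eqref{eq:eq} and \eqref{eq:dec}, the $L^2$ errors at each $s_i$ are at most $\delta$ in $\x$ and $3\delta$ in $\y$. The expected untruncated cost is thus at most $10\delta^2\le\varepsilon^2$.

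\emph{Proof of \textbf{(c)}.} In the model, $\x$ solves \eqref{eq:innov} with a Wiener process $\vnu$. Along any path, $\vc+\mC\vr(s)$ is a bounded function of $\x|_{[0,s]}$, and it differs from $\vg(\theta_s\x)$ by at most $Ce^{-s}$. By \eqref{eq:KL} and stationarity,
\[
\limsup_{t\to\infty}\frac1tD_{\mathrm{KL}}\big(P_{[0,t]}\,\|\,\hat P_{[0,t]}\big)\le\frac12\,\E_P\big|\mS^{-1}(\vb-\vg)\big|^2\le\varepsilon .\qedhere
\]
\end{proof}

\end{document}
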